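# A Critical Dimension for Estimating Direct Effects under Long-Range Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal inference on networks usually requires interference to stop, or fade quickly, beyond a small radius. We ask how much fading is needed when an outcome depends on other units through the number of treated units at each graph distance. For Bernoulli experiments on the $d$-dimensional periodic lattice with $n$ nodes, we determine the minimax squared error for the average direct effect on the treated, up to constants, for every decay profile. The radius $m$ may be proportional to the diameter. With no decay, the risk is of order $\sqrt m/n$ for $d=1$, $\log(2m)/n$ for $d=2$, and $1/n$ for $d\ge3$. In the plane, root-$n$ estimation is possible exactly when the $k$-hop approximation errors satisfy $\sum_k r_k^2/k=O(1)$. For polynomially large radii, the no-decay lower bounds persist when all units share one interference function. The upper bounds come from a variance inequality valid on every graph.

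## 1. Introduction

A vaccine, a subsidy or a school program can affect people who do not receive it. The analyst often knows the network through which such effects travel, but rarely knows how far they go.

Belloni, Fang and Volfovsky (2022), hereafter BFV, address this by learning a radius for each unit. One of their leading examples lets the interference at unit $i$ be an unknown function
$$\mu(T_{i,1},T_{i,2},\ldots),$$
where $T_{i,k}$ counts the treated units at distance exactly $k$ from $i$. Their procedure truncates this sequence, estimates $\mu$, and subtracts the estimate from the outcomes. It therefore needs the distant counts to be negligible. Their two worked examples are on the planar lattice. They assume either a fixed radius or a $k$-hop approximation error of order $\exp(-4k^2)$.

Some such restriction is needed to learn $\mu$. Is it needed to learn the direct effect? We show that the answer depends on the dimension of the lattice, and that the plane is the critical case.

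### 1.1 Recent developments on long-range interference

Sävje, Aronow and Hudgens (2021) bound the error of inverse probability weighting by the average number of units with which a unit shares a source of interference. On a $d$-dimensional lattice with radius $m$, this gives squared error $O(m^d/n)$. The bound is uninformative when $m$ is proportional to the side length. Leung (2022a) allows an unbounded radius with decaying influence, and Sävje (2024) requires weak pairwise dependence. Li and Wager (2022) and Park and Wager (2026) obtain root-$n$ limits on dense graphs when outcomes are smooth functions of the fraction of treated neighbors.

Minimax results are more recent. Leung (2022b) and Faridani and Niehaus (2022) study optimal rates under spatial decay for the effect of treating everyone. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) develop general design-based minimax theories. Their applications to direct effects on networks concern one-hop neighborhoods and do not impose additivity. To our knowledge, the minimax rate for the distance-count model on lattices has not been determined.

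### 1.2 Our contribution

Let $r_k$ bound the effect on a unit of all counts beyond distance $k$. Our main result gives the following orders.

| Dimension | Minimax risk | Risk with no decay up to radius $m$ |
|---|---|---|
| $d=1$ | $n^{-1}\big(1+\sum_k r_k^2/\sqrt k\big)$ | $\sqrt m/n$ |
| $d=2$ | $n^{-1}\big(1+\sum_k r_k^2/k\big)$ | $\log(2m)/n$ |
| $d\ge3$ | $1/n$ | $1/n$ |

Thus decay of order $(\log k)^{-1/2-\epsilon}$ suffices for the root-$n$ rate in the plane, and the exponent $1/2$ cannot be lowered. In three dimensions neither decay nor smoothness is needed.

For comparison, bounding the covariance of each pair of units by their worst-case influence on each other gives $n^{-1}(1+\sum_k k^{d-1}r_k^2)$. That bound deteriorates as the dimension grows. The true risk improves.

The three regimes are those of the effective resistance from a lattice point to distance $m$, which underlies Pólya's recurrence theorem (see Lyons and Peres, 2016). The upper bound uses the Hoeffding decomposition to reduce arbitrary nonlinear interference to a resistance calculation between the distance shells of two units. The lower bound borrows the slowly varying "spin wave" profile of the Mermin–Wagner argument (Mermin and Wagner, 1966; McBryan and Spencer, 1977). We use that profile to build interference that imitates a direct effect.

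## 2. Setup

Let $G$ be a connected graph on $[n]$ with graph distance $\rho$. Let $B_k(i)$ be the ball of radius $k$ about $i$. The $k$th *shell* of $i$ is $\partial B_k(i)=\{x:\rho(i,x)=k\}$. We observe binary treatments $Z_i$ and outcomes $Y_i$, and write
$$T_{i,k}=\sum_{x\in\partial B_k(i)}Z_x .$$

**Assumption 1 (Design).** The $Z_i$ are independent Bernoulli variables with known mean $p\in(0,1)$.

**Assumption 2 (Distance-count interference).** For some $m\ge1$,
$$Y_i=Z_i\tau_i+f_i+\epsilon_i,\qquad f_i=\mu_i(T_{i,1},\ldots,T_{i,m}),$$
where $|\tau_i|\le1$ and $0\le\mu_i\le1$. Given $Z$, the $\epsilon_i$ are independent, with mean zero and variance at most one.

**Assumption 3 (Decay profile).** The sequence $r$ satisfies $1\ge r_1\ge r_2\ge\cdots$, with $r_k=0$ for $k\ge m$. If two count vectors $t,t'$ agree in their first $k$ coordinates, then $|\mu_i(t)-\mu_i(t')|\le r_k$ for every $i$.

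The choice $r_k=1$ for all $k<m$ makes Assumption 3 vacuous. We call this *no decay*.

Let $\mathcal M(r)$ be the class of models satisfying Assumptions 1–3. Let $\mathcal M_0(r)$ be the subclass with $\mu_1=\cdots=\mu_n$. This subclass corresponds to BFV's example, and in it $r_k$ bounds their approximation error at depth $k$.

With $N_1=\sum_iZ_i$, the estimand is the average direct effect on the treated,
$$\tau=\frac1{N_1}\sum_{i=1}^nZ_i\tau_i .$$
We set $\tau=n^{-1}\sum_i\tau_i$ if $N_1=0$. The minimax risk of a class $\mathcal M$ is
$$\mathcal R(\mathcal M)=\inf_{\tilde\tau}\sup_{\mathcal M}\mathbb E(\tilde\tau-\tau)^2,$$
where the infimum is over all estimators.

The *lattice* is $(\mathbb Z/L\mathbb Z)^d$ with nearest-neighbor edges, so $n=L^d$. Constants $c,C>0$ may change from line to line. They depend only on $d$ and $p$ unless stated otherwise.

## 3. Estimator

Let
$$U_i=Z_i-(1-Z_i)\frac p{1-p},\qquad\text{so that}\qquad \mathbb EU_i=0,\quad \mathbb EU_i^2=\frac p{1-p}.$$
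Define $\hat\tau$ as $N_1^{-1}\sum_iU_iY_i$ truncated to $[-1,1]$, with $\hat\tau=0$ if $N_1=0$. Before truncation, this is BFV's augmented estimator with the interference estimate set to zero. It uses neither $m$, $r$ nor the graph.

Since $U_iZ_i=Z_i$, on the event $N_1>0$ we have
$$|\hat\tau-\tau|\le\frac1{N_1}\Big|\sum_{i=1}^nU_i(f_i+\epsilon_i)\Big|. \tag{1}$$
Each $U_if_i$ has mean zero. The difficulty is that it may be correlated with a positive fraction of the other terms.

## 4. Theoretical Results

### 4.1 A variance inequality on general graphs

Call $\psi:[n]\to\mathbb R$ *radial about $i$* if $\psi(x)$ depends only on $\rho(i,x)$ and vanishes outside $B_m(i)$. The following quantity measures how hard it is for a function to be nearly radial about two centers.

**Definition 4.1 (Separation).** Let $1\le D=\rho(i,j)\le m$. Define $\beta_{ij}$ as the largest $\beta\in[0,1/2]$ such that
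$$\beta\Big\{{\sum_{x\in B_D(i)}}'\psi(x)^2+{\sum_{x\in B_D(j)}}'\psi'(x)^2\Big\}\le{\sum_{x}}'\{\psi(x)-\psi'(x)\}^2 \tag{2}$$
for all $\psi$ radial about $i$ and $\psi'$ radial about $j$. Primed sums omit $x=i$ and $x=j$. Put
$$\beta_i(t)=\min\{\beta_{ij}:1\le\rho(i,j)\le m,\ |B_{\rho(i,j)}(i)|>t\},$$
$$K(G,m)=1+\max_i\sum_{t=1}^{|B_m(i)|-1}\{1-\beta_i(t)\}^{t-1}.$$

Each $\beta_{ij}$ is computed from an eigenvalue problem of size at most $2m$. Summing the geometric series gives $K(G,m)\le1+1/\min_{i,j}\beta_{ij}$.

**Theorem 4.2.** *Let $\xi_1,\ldots,\xi_n$ be i.i.d. For each $i$, let $g_i$ be a square-integrable function of $(\xi_x)_{x\in B_m(i)}$ that is invariant under permutations within each shell of $i$. Suppose that $\mathbb E[g_i\mid\xi_{-i}]=0$. Then*
$$\mathbb E\Big(\sum_{i=1}^ng_i\Big)^2\le K(G,m)\sum_{i=1}^n\mathbb Eg_i^2 .$$

**Corollary 4.3.** *Under Assumptions 1 and 2, on any graph,*
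$$\mathbb E(\hat\tau-\tau)^2\le C\,K(G,m)/n,$$
*where $C$ depends only on $p$. Moreover, for every $\delta\in(0,1)$, the interval*
$$\hat\tau\pm\frac1{N_1}\sqrt{\frac{\{K(G,m)+1\}\,np}{(1-p)\delta}}$$
*contains $\tau$ with probability at least $1-\delta$.*

To bound $K(G,m)$, we count the units that lie behind $i$ as seen from $j$. Define the *shadow*
$$H_u(i\mid j)=\{x:\rho(x,i)=u,\ \rho(x,j)=u+\rho(i,j)\}.$$
Let $h(u)$ be the minimum of $|H_u(i\mid j)|$ over ordered pairs with $1\le\rho(i,j)\le m$, and let $\sigma(u)=\max_i|\partial B_u(i)|$. Finally, set
$$\kappa(k)=\begin{cases}\sqrt k,&d=1,\\ \log_2(2k),&d=2,\\ 1,&d\ge3.\end{cases}$$

**Proposition 4.4.** *If $h(u)>0$ for $1\le u\le m$, then for $1\le D=\rho(i,j)\le m$,*
$$\frac1{\beta_{ij}}\le\max\Big\{2,\ \max_{1\le u\le D}\ \sigma(u)\sum_{v\ge0:\,u+vD\le m}\frac1{h(u+vD)}\Big\}. \tag{3}$$
*On the lattice with $m\le L/8$, we have $K(G,m)\le C\kappa(m)$.*

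The sum in (3) is the resistance of a sequence of shadows connected in series, with each unit acting as a unit conductance.

### 4.2 Minimax rates on lattices

Define
$$V(r)=1+\sum_{k\ge1}r_k^2\{\kappa(k+1)-\kappa(k)\}.$$

**Theorem 4.5.** *On the lattice, for every $m\le L/8$ and every decay profile $r$,*
$$c\,\frac{V(r)}n\le\mathcal R(\mathcal M(r))\le\sup_{\mathcal M(r)}\mathbb E(\hat\tau-\tau)^2\le C\,\frac{V(r)}n .$$
*The lower bound holds even if the $\tau_i$ are known to be equal and the errors are standard normal.*

This gives the table in Section 1.2, since $V(r)=\kappa(m)$ when there is no decay. One estimator attains the rate for all $m$ and $r$, so not knowing the radius has no cost in rate.

When the units share an interference function, one could hope to do better by pooling their outcomes. The next result limits this gain at long range.

**Theorem 4.6.** *Fix $\alpha>0$. On the lattice with $n^\alpha+1\le m\le L/8$,*
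$$\mathcal R(\mathcal M_0(r))\ge\frac{c_\alpha}n\Big\{1+\max_{n^\alpha\le k<m}r_k^2\,\kappa(k)\Big\},$$
*where $c_\alpha$ depends only on $\alpha,d,p$. This holds even with equal $\tau_i$ and standard normal errors. In particular, with no decay, $\mathcal R(\mathcal M_0(r))\asymp\kappa(m)/n$.*

The mechanism behind both lower bounds is as follows. For $d\le2$ there is a weighted sum $\Theta_i$ of $T_{i,1},\ldots,T_{i,k}$ such that $\Theta_i+Z_i$ is nearly constant over patches of about $\kappa(k)$ units. Within a patch, treated and control units then have different values of $\Theta_i$, although $\Theta_i$ is independent of $Z_i$. An unknown function of $\Theta_i$ can absorb the direct effect, so the whole patch carries only a bounded amount of information.

**Example 1 (The plane).** Let $d=2$, $m=\lfloor L/8\rfloor$ and $r_k=\{\log_2(2k)\}^{-\gamma}$ for $k<m$. Then
$$n\,\mathcal R(\mathcal M(r))\asymp\begin{cases}(\log n)^{1-2\gamma},&0\le\gamma<1/2,\\ \log\log n,&\gamma=1/2,\\ 1,&\gamma>1/2.\end{cases}$$

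**Example 2 (The cycle).** Let $d=1$, $m=\lfloor n/8\rfloor$ and $r_k=k^{-\gamma}$ for $k<m$. Then $n\,\mathcal R(\mathcal M(r))$ is of order $n^{1/2-2\gamma}$ for $0\le\gamma<1/4$, $\log n$ for $\gamma=1/4$, and $1$ for $\gamma>1/4$.

By Theorem 4.6, both examples have the same orders in $\mathcal M_0(r)$, except possibly at the critical value of $\gamma$.

## 5. Additional Discussion and Extensions

The upper bounds do not use additivity. Inequality (1) remains true if $\tau_i$ depends on $Z_{-i}$. In that case $\tau$ is the direct effect on the treated at the realized treatments of the other units.

Corollary 4.3 also extends to confounded assignment. Suppose the pairs $\xi_i=(X_i,Z_i)$ are i.i.d., with a known propensity score $e(X_i)$ bounded away from zero and one. Let $f_i\in[0,1]$ depend on $X_i$ and on the unordered collection of pairs in each shell, and impose the error conditions given $(X,Z)$. With $e(X_i)$ in place of $p$ in $U_i$, Theorem 4.2 applies to $U_if_i$ and gives risk $O(K(G,m)/n)$.

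Some restriction on the radius is necessary. If $m$ reaches the diameter, the counts determine $N_1-Z_i$. Apply Lemma A.2 below with $\varphi_{c,i}=\frac12 1\{N_1-Z_i=c\}$, for which $Z=2\varphi_{N_1-1}$. It shows that the risk without decay is then at least $1/(5\pi^2)$ on every connected graph, even with a common interference function.

Our results concern rates. They do not provide the normal limit or the oracle variance that BFV obtain under their conditions. We have not determined the sharp rate in $\mathcal M_0(r)$ for every profile, notably when the radius is smaller than every power of $n$. It also remains open whether a dependent treatment design can remove the logarithm in the plane.

## Appendix A. Proofs for Section 4

We use the Hoeffding decomposition (Hoeffding, 1948; Efron and Stein, 1981). A square-integrable function $g$ of independent variables satisfies
$$g=\sum_{S\subseteq[n]}g_S,\qquad g_S=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\,\mathbb E[g\mid\xi_A].$$
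Components indexed by different sets are orthogonal, even when they come from different functions. Also, $g_S=0$ if $S$ contains a coordinate on which $g$ does not depend.

### A.1 Proofs for Section 4.1

The first lemma is the converse of Schur's test, applied to (2).

**Lemma A.1.** *Let $1\le D=\rho(i,j)\le m$. For $1\le a\le m$, put*
$$C_a=\partial B_a(i)\setminus\{j\},\qquad C'_a=\partial B_a(j)\setminus\{i\},\qquad \lambda_a=1-\beta_{ij}1\{a\le D\}.$$
*There are nonnegative functions $w,w'$, with $ww'=1$ on $(B_m(i)\cap B_m(j))\setminus\{i,j\}$, such that for all $a$,*
$$\sum_{x\in C_a}w(x)\le\lambda_a|C_a|,\qquad\sum_{x\in C'_a}w'(x)\le\lambda_a|C'_a|.$$

*Proof.* Discard the empty sets among the $C_a$ and $C'_b$. Expanding (2) gives
$$2\sum_{a,b}|C_a\cap C'_b|\,\psi_a\psi'_b\le\sum_a\lambda_a|C_a|\psi_a^2+\sum_b\lambda_b|C'_b|(\psi'_b)^2$$
for all real $\psi_a,\psi'_b$. Define
$$M_{ab}=\frac{|C_a\cap C'_b|}{\sqrt{\lambda_a|C_a|\,\lambda_b|C'_b|}}.$$
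Then the nonnegative symmetric matrix $\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$ has largest eigenvalue at most one. Taking a Perron vector on each irreducible block gives strictly positive vectors $u,v$ with $Mv\le u$ and $M^\top u\le v$.

On $C_a\cap C'_b$, set
$$w(x)=\frac{v_b\sqrt{\lambda_a|C_a|}}{u_a\sqrt{\lambda_b|C'_b|}},\qquad w'(x)=\frac1{w(x)},$$
and set both functions to zero elsewhere. Then
$$\sum_{x\in C_a}w(x)=\lambda_a|C_a|\frac{(Mv)_a}{u_a}\le\lambda_a|C_a|.$$
The bound for $w'$ is symmetric. $\square$

**Proof of Theorem 4.2.** Let $a_i(S)=\|(g_i)_S\|_2$. The hypotheses imply that $a_i(S)=0$ unless $i\in S\subseteq B_m(i)$. For such $S$, permutation invariance shows that $a_i(S)$ depends only on the numbers $|S\cap\partial B_k(i)|$. For $i\ne j$,
$$\mathbb Eg_ig_j\le\sum_{S\ni i,j}a_i(S)a_j(S),$$
and the right side vanishes if $\rho(i,j)>m$.

Suppose $D=\rho(i,j)\le m$, and take $w,w'$ from Lemma A.1. Write $S^-=S\setminus\{i,j\}$. Nonzero terms have $S\subseteq B_m(i)\cap B_m(j)$, so $ww'=1$ on $S^-$. By the arithmetic–geometric mean inequality,
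$$\mathbb Eg_ig_j\le\frac12\sum_{S\ni i,j}a_i(S)^2\prod_{x\in S^-}w(x)+\frac12\sum_{S\ni i,j}a_j(S)^2\prod_{x\in S^-}w'(x).$$

In the first sum, group the sets $S\subseteq B_m(i)$ by the numbers $n_a=|S\cap C_a|$. The factor $a_i(S)^2$ is constant on each group. Maclaurin's inequality (Hardy, Littlewood and Pólya, 1952, Theorem 52) states that the average of $\prod_{x\in A}w(x)$ over the $n_a$-element subsets $A$ of $C_a$ is at most the $n_a$th power of the mean of $w$ on $C_a$. Hence the average of the product over a group is at most $\prod_a\lambda_a^{n_a}$. The first sum is therefore at most
$$\sum_{S\ni i,j}a_i(S)^2(1-\beta_{ij})^{|S\cap B_D(i)|-2}.$$

Treating the second sum in the same way and adding over ordered pairs gives
$$\sum_{i\ne j}\mathbb Eg_ig_j\le\sum_i\ \sum_{S:\,i\in S\subseteq B_m(i)}a_i(S)^2\sum_{j\in S\setminus\{i\}}(1-\beta_{ij})^{|S\cap B_{\rho(i,j)}(i)|-2}.$$
Order $S\setminus\{i\}$ by distance from $i$, breaking ties arbitrarily. Its $t$th element $j$ satisfies $|S\cap B_{\rho(i,j)}(i)|\ge t+1$. So the exponent is at least $t-1$, and $\beta_{ij}\ge\beta_i(t)$. The innermost sum is thus at most $K(G,m)-1$. Since $\sum_Sa_i(S)^2=\mathbb Eg_i^2$, adding the diagonal terms completes the proof. $\square$

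**Proof of Corollary 4.3.** Theorem 4.2 applies with $\xi=Z$ and $g_i=U_if_i$. Together with the conditions on the errors, it gives
$$\mathbb E\Big(\sum_iU_i(f_i+\epsilon_i)\Big)^2\le\mathbb E\Big(\sum_iU_if_i\Big)^2+\frac{np}{1-p}\le\{K(G,m)+1\}\frac{np}{1-p}.$$
The coverage statement follows from (1) and Markov's inequality, the interval being the whole line when $N_1=0$.

By Chebyshev's inequality, $\mathbb P(N_1<np/2)\le4/(np)$. Since $|\hat\tau-\tau|\le2$, (1) also gives
$$\mathbb E(\hat\tau-\tau)^2\le\frac C{n^2}\,\mathbb E\Big(\sum_iU_if_i\Big)^2+\frac Cn, \tag{4}$$
which proves the risk bound. $\square$

**Proof of Proposition 4.4.** Let $\psi_u,\psi'_u$ be the values of the radial functions in (2) at radius $u$, and let $\mathcal E$ be the right side of (2). Put
$$y_u^2=\psi_u^2+(\psi'_u)^2,\qquad e_u^2=(\psi_u-\psi'_{u+D})^2+(\psi'_u-\psi_{u+D})^2,$$
with $y_u,e_u\ge0$. The shadows $H_u(i\mid j)$ and $H_u(j\mid i)$, for $1\le u\le m$, are pairwise disjoint and contain neither $i$ nor $j$. Therefore
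$$\sum_{u=1}^mh(u)e_u^2\le\mathcal E .$$

The triangle inequality gives $y_u\le y_{u+D}+e_u$, and $y_u=0$ for $u>m$. By Cauchy–Schwarz, for $1\le u\le D$,
$$y_u^2\le\Big(\sum_v\frac1{h(u+vD)}\Big)\Big(\sum_vh(u+vD)\,e_{u+vD}^2\Big),$$
where the sums run over $v\ge0$ with $u+vD\le m$. Multiply by $\sigma(u)$ and sum over $u\le D$. The progressions $\{u+vD\}$ are disjoint, and the expression in braces on the left of (2) is at most $\sum_{u\le D}\sigma(u)y_u^2$. This proves (3).

On the lattice, $\sigma(u)\le Cu^{d-1}$. We also have, for $i\ne j$,
$$|H_u(i\mid j)|\ge\binom{u+d-1}{d-1}\ge cu^{d-1}\qquad\text{if }u\ge1\text{ and }u+\rho(i,j)\le L/2. \tag{5}$$
To see this, represent $j-i$ by $y\in\mathbb Z^d$ with $\|y\|_1=\rho(i,j)$, and fix a closed orthant containing $-y$. Every $x$ in this orthant with $\|x\|_1=u$ has $\|x-y\|_1=u+\rho(i,j)\le L/2$. Hence $i+x$ lies in the shadow.

Since $u\le D$ in (3), we obtain
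$$1/\beta_{ij}\le C\sum_{0\le v\le m/D}(1+v)^{1-d}.$$
For $d\ge2$ this is at most $C\kappa(m)$, so $K(G,m)\le C\kappa(m)$. For $d=1$ it gives $\beta_{ij}\ge cD/m$. As $|B_D(i)|=2D+1$, we get $\beta_i(t)\ge ct/m$, and
$$K(G,m)\le1+\sum_{t\ge1}e^{-ct(t-1)/m}\le C\sqrt m.\qquad\square$$

### A.2 Proof of the upper bound in Theorem 4.5

For $0\le a\le\lceil\log_2m\rceil$, let $m_a=\min(2^a,m)$ and
$$f_i^{(a)}=\mathbb E\big[f_i\mid Z_x,\ x\in B_{m_a}(i)\big].$$
Different shells of $i$ are independent, so $f_i^{(a)}$ is a function of $T_{i,1},\ldots,T_{i,m_a}$. Put
$$\Delta_{i,0}=f_i^{(0)},\qquad\Delta_{i,a}=f_i^{(a)}-f_i^{(a-1)},\qquad W_a=\sum_iU_i\Delta_{i,a}.$$
Then $\sum_iU_if_i=\sum_aW_a$.

The Hoeffding components of $U_i\Delta_{i,a}$ are indexed by sets $S$ with $i\in S\subseteq B_{m_a}(i)$. These sets have diameter at most $2^{a+1}$. For $a\ge1$ they are not contained in $B_{2^{a-1}}(i)$, so their diameter exceeds $2^{a-1}$. Hence $W_a$ and $W_b$ are orthogonal when $|a-b|\ge2$.

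Separating even and odd $a$, and applying Theorem 4.2 and Proposition 4.4 at each radius $m_a$, we get
$$\mathbb E\Big(\sum_iU_if_i\Big)^2\le2\sum_a\mathbb EW_a^2\le C\sum_i\sum_a\kappa(2^a)\,\mathbb E\Delta_{i,a}^2 .$$

We have $\sum_a\mathbb E\Delta_{i,a}^2=\mathbb Ef_i^2\le1$. By Assumption 3,
$$\sum_{b>a}\mathbb E\Delta_{i,b}^2=\mathbb E(f_i-f_i^{(a)})^2\le r_{2^a}^2 .$$
Summation by parts now gives
$$\sum_a\kappa(2^a)\,\mathbb E\Delta_{i,a}^2\le1+\sum_{a\ge0}\{\kappa(2^{a+1})-\kappa(2^a)\}r_{2^a}^2\le2V(r).$$
The last step uses the monotonicity of $r$ and the bound
$$\kappa(2^{a+1})-\kappa(2^a)\le\sqrt2\,\{\kappa(2^a)-\kappa(2^{a-1})\},\qquad a\ge1.$$
Inequality (4) completes the proof. $\square$

### A.3 Proofs of the lower bounds

We use a directional form of the van Trees inequality (see Gill and Levit, 1995). Vector norms without a subscript are Euclidean.

**Lemma A.2.** *Let $\varphi_c=\varphi_c(Z)\in\mathbb R^n$ be finitely many vectors. Let $\tau$ and the $\zeta_c$ have density $\cos^2(\pi x/2)$ on $[-1,1]$, and let $\epsilon\sim N(0,I_n)$. Take these variables to be independent of each other and of $Z$, and suppose*
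$$Y=\tau Z+\tfrac12\mathbf 1+\sum_c\zeta_c\varphi_c+\epsilon .$$
*Then for every estimator $\tilde\tau$ and all coefficients $v=v(Z)$,*
$$\mathbb E(\tilde\tau-\tau)^2\ge\frac1{\mathbb EI},\qquad I=\Big\|Z-\sum_cv_c\varphi_c\Big\|^2+\pi^2(1+\|v\|^2).$$

*Proof.* We may assume $|\tilde\tau|\le1$. Condition on $Z$. Let $\mathcal S$ be the derivative of the log joint density of $(\tau,\zeta,Y)$ with respect to $(\tau,\zeta)$ in the direction $(1,-v)$. The prior vanishes on the boundary, so integration by parts gives $\mathbb E[(\tilde\tau-\tau)\mathcal S\mid Z]=1$. Each prior coordinate has Fisher information $\pi^2$, and the likelihood score has mean zero given the parameters. Thus $\mathbb E[\mathcal S^2\mid Z]=I$. Apply Cauchy–Schwarz, and then Jensen's inequality over $Z$. $\square$

It remains to express $Z$ cheaply through functions of the counts. A *$k$-dictionary* is a finite family of vectors $\varphi_c=(\varphi_{c,i})_{i\in[n]}$ such that each $\varphi_{c,i}$ is a function of $(T_{i,1},\ldots,T_{i,k})$ and $\sum_c|\varphi_{c,i}|\le1$ always. The dictionary is *common* if these functions do not depend on $i$.

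**Proposition A.3.** *Consider the lattice with $d\in\{1,2\}$, and let $1\le k\le L/8$.*

*(i) There are a $k$-dictionary and coefficients $v(Z)$ with*
$$Z=\sum_cv_c\varphi_c,\qquad\mathbb E\|v\|^2\le Cn/\kappa(k).$$

*(ii) If $k\ge n^\alpha$, there are a common $k$-dictionary and coefficients $v(Z)$ with*
$$\mathbb E\Big\|Z-\sum_cv_c\varphi_c\Big\|^2+\mathbb E\|v\|^2\le C_\alpha n/\kappa(k).$$

*Proof.* Let $\ell=2^{s_*}$ be the largest power of two with $\ell^d\le\kappa(k)$. Then $\ell^d\asymp\kappa(k)$ and $1\le\ell\le\sqrt k$. In the proof of (ii), constants may depend on $\alpha$.

*Step 1: A slowly varying field.* Set
$$\theta(u)=\Big(1-\frac u{k+1}\Big)_+\ \text{ if }d=1,\qquad\theta(u)=\Big(1-\frac{\log(1+u)}{\log(2+k)}\Big)_+\ \text{ if }d=2.$$
Define
$$\Theta_i=\sum_{u=1}^k\theta(u)T_{i,u},\qquad\Phi_i=\Theta_i+Z_i=\sum_x\theta(\rho(i,x))Z_x .$$
For adjacent $i,j$, the squared coefficients of $\Phi_i-\Phi_j$ sum to at most
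$$C\sum_{u=0}^k(1+u)^{d-1}\{\theta(u)-\theta(u+1)\}^2\le C/\ell^2 .$$
For general $i,j$, the coefficient vector therefore has norm at most $C\rho(i,j)/\ell$. Its entries sum to zero by translation invariance. Hoeffding's inequality gives, for all $q\ge1$,
$$\|\Phi_i-\Phi_j\|_{L^q}\le C_q\,\rho(i,j)/\ell. \tag{6}$$

Let $Q$ be a box, that is, a product of $d$ arcs with at most $b$ points each. Write $\operatorname{osc}_Q\Phi=\max_{i,j\in Q}|\Phi_i-\Phi_j|$. Kolmogorov's chaining argument turns (6) into
$$\|\operatorname{osc}_Q\Phi\|_{L^q}\le C_q\,b/\ell. \tag{7}$$
In detail, measure coordinates from a corner of $Q$ and round them down to multiples of successive powers of two. At scale $2^u<b$ there are at most $(2b/2^u)^d$ increments. Their maximum has $L^q$ norm at most $C_q(2b/2^u)^{d/q}2^u/\ell$. Summing over $u$ proves (7) for $q>d$, and hence for all $q$.

*Step 2: From labels to a dictionary.* Identify the lattice with $\{0,\ldots,L-1\}^d$. For $0\le s\le s_*$, write $\eta=2^{-s}$. An *$s$-box* is a nonempty intersection of the lattice with a dyadic cube of side $\ell\eta$. There are at most $C2^{sd}n/\ell^d$ of them, and the $s_*$-boxes are single points.

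Suppose we have labels $\Psi_i\in\mathbb R^J$, each a function of $T_{i,1},\ldots,T_{i,k}$, with $J$ a constant. Measure their differences in the maximum norm. Suppose that every $s$-box $Q$ satisfies two conditions.

**(A)** For all $q$, $\|\operatorname{osc}_Q\Psi\|_{L^q}\le C_q\eta$.

**(B)** The event
$$\mathcal B_Q=\big\{\exists\, i\in Q,\ j\in[n]:\ |\Phi_i-\Phi_j|>\tfrac12,\ \|\Psi_i-\Psi_j\|_\infty\le2\eta\big\}$$
has probability at most $C\eta^{10}$.

Put $\Lambda_i^s=(\lfloor2\Theta_i\rfloor,\lfloor2^s\Psi_i\rfloor)$, with floors taken coordinatewise. As $s$ and the attainable values $y$ vary, the functions
$$\varphi_{(s,y),i}=2^{-s-1}1\{\Lambda_i^s=y\}$$
form a $k$-dictionary. It is common if $\Psi_i$ is the same function of the counts for all $i$.

Call a nonempty set $\{i:\Lambda^s_i=y\}$ a *cell* of level $s$. Cells are nested as $s$ increases. A cell is *mixed* if it contains both a treated and a control unit. *Select* a cell if all its units are treated and either $s=0$ or its parent is mixed.

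Give the selected cells of level $s$ the coefficient $2^{s+1}$, and all others the coefficient zero. Then $Z-\sum_cv_c\varphi_c$ is the indicator of the treated units whose level-$s_*$ cell is mixed.

If $i$ and $j$ share a cell and $Z_i\ne Z_j$, then $|\Theta_i-\Theta_j|<1/2$, so $|\Phi_i-\Phi_j|>1/2$. Hence $\mathcal B_Q$ occurs whenever the $s$-box $Q$ meets a mixed cell of level $s$ or $s-1$.

The number of level-$s$ cells that meet $Q$ is at most
$$(4+2\operatorname{osc}_Q\Phi)\,(2+\eta^{-1}\operatorname{osc}_Q\Psi)^J .$$
This has bounded second moment by (7) and (A). By Cauchy–Schwarz and (B), the expected number of selected level-$s$ cells that meet $Q$ is at most $C\eta^5$. For $s=0$ the same bound follows from the moment bound alone. Since $d\le2$,
$$\mathbb E\|v\|^2\le C\sum_s4^s\,\frac{2^{sd}n}{\ell^d}\,2^{-5s}\le\frac{Cn}{\ell^d}.$$
Applying (B) at $s=s_*$ gives
$$\mathbb E\Big\|Z-\sum_cv_c\varphi_c\Big\|^2\le Cn\ell^{-10}\le Cn/\ell^d .$$

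*Step 3: Nearby pairs and the proof of (i).* The units within distance $5\ell\sqrt\eta$ of $Q$ lie in a box with sides at most $C\ell\sqrt\eta$. By (7) with $q=20$ and Markov's inequality,
$$\mathbb P\big(\exists\, i\in Q,\ j:\ \rho(i,j)\le5\ell\sqrt\eta,\ |\Phi_i-\Phi_j|>\tfrac12\big)\le C\eta^{10}. \tag{8}$$

For (i), take the deterministic labels $\Psi_i=i/\ell\in\mathbb R^d$. Condition (A) is immediate. If $\|\Psi_i-\Psi_j\|_\infty\le2\eta$, then $\rho(i,j)\le4\ell\eta$, so (B) follows from (8). The level-$s_*$ cells are single units and cannot be mixed. Thus $Z=\sum_cv_c\varphi_c$ exactly.

*Step 4: Labels built from counts.* A common dictionary cannot use the location of a unit, so we construct a substitute. Let $J=44+\lceil4/\alpha\rceil$ and $\nu=\lfloor k/J\rfloor$. If $\nu<8$, then $\kappa(k)\le C$ and (ii) holds with $v=0$. So assume $\nu\ge8$.

For $1\le a\le J$, define
$$\theta_a(u)=\min\{u,(a\nu-u)_+\},\qquad\Psi_i^a=\frac1{\ell k^{d/2}}\sum_{u=1}^k\theta_a(u)T_{i,u}.$$
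Each $\theta_a$ is 1-Lipschitz and vanishes at $0$ and beyond $k$. For adjacent $i,j$, the squared coefficients of $\Psi_i^a-\Psi_j^a$ thus sum to at most $C/\ell^2$. The argument of Step 1 gives (A).

We claim that for $D=\rho(i,j)\ge1$ and $t>0$,
$$\mathbb P(\|\Psi_i-\Psi_j\|_\infty\le t)\le C\Big(k^{-1/2}+\frac{t\ell}{\min(D,k)}\Big)^J. \tag{9}$$

Let $A_a$ be the set of $x$ with $a\nu-\nu/2\le\rho(i,x)\le a\nu-\nu/4$. If $D\le2k$, keep only those $x$ with $\rho(j,x)=\rho(i,x)+D$. By (5) and $3k\le L/2$, we have $|A_a|\ge ck^d$. If $D>2k$, the same size bound holds, and every $x\in A_a$ has $\rho(j,x)>k$.

In either case, every $x\in A_a$ has two properties:

- The coefficient of $Z_x$ in $\Psi_i^a-\Psi_j^a$ is at least $\min(D,\nu/4)/(\ell k^{d/2})$.
- The coefficient of $Z_x$ in $\Psi_i^b-\Psi_j^b$ is zero for every $b<a$.

We now use the Littlewood–Offord inequality in the form given by the Kolmogorov–Rogozin theorem (Erdős, 1945; Rogozin, 1961). If $|c_x|\ge c_*>0$ for all $x\in A$, then
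$$\sup_y\mathbb P\Big(\Big|\sum_{x\in A}c_xZ_x-y\Big|\le t\Big)\le\frac{C(1+t/c_*)}{\sqrt{|A|}}.$$
Apply it to coordinate $J$, conditionally on the treatments outside $A_J$. These treatments determine the earlier coordinates. Repeating the argument for coordinates $J-1,\ldots,1$ proves (9).

*Step 5: Distant pairs and the proof of (ii).* Let $i_Q$ be the lowest corner of the $s$-box $Q$. For another $s$-box $Q'$, put $\Delta=\rho(i_Q,i_{Q'})/(\ell\eta)$. Pairs $i\in Q$, $j\in Q'$ with $\Delta\le\eta^{-1/2}$ are covered by (8).

Suppose $\Delta>\eta^{-1/2}$, and let $y=\min(\Delta,\sqrt k)\ge1$. If some $i\in Q$ and $j\in Q'$ have $\|\Psi_i-\Psi_j\|_\infty\le2\eta$, then at least one of the following holds:
$$\operatorname{osc}_Q\Psi>\eta\sqrt y,\qquad\operatorname{osc}_{Q'}\Psi>\eta\sqrt y,\qquad\|\Psi_{i_Q}-\Psi_{i_{Q'}}\|_\infty\le4\eta\sqrt y .$$
The first two events have probability at most $Cy^{-J/2}$, by (A) with $q=J$. Since $\ell\le\sqrt k$, we have $\min\{\rho(i_Q,i_{Q'}),k\}\ge\ell\eta y$. So (9) gives the same bound for the third event. The total is at most $C(\Delta^{-J/2}+k^{-J/4})$.

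For $x\ge1$, at most $Cx^d$ boxes have $\Delta\le x$, and there are at most $n$ boxes in all. Summing over the boxes with $\Delta>\eta^{-1/2}$ gives at most
$$C\eta^{(J/2-d)/2}+Cnk^{-J/4}.$$
The first term is at most $C\eta^{10}$ because $J\ge44$. For the second, $n\le k^{1/\alpha}$ gives
$$nk^{-J/4}\le k^{-5}\le\ell^{-10}\le\eta^{10}.$$
This proves (B), and Step 2 yields (ii). $\square$

**Proof of the lower bound in Theorem 4.5.** Lemma A.2 with no $\varphi_c$ gives
$$\mathcal R(\mathcal M(r))\ge\mathcal R(\mathcal M_0(r))\ge c/n. \tag{10}$$
This settles the case $d\ge3$ and the case $r_1=0$.

Otherwise, define integers $1=k_0<k_1<\cdots$ by $\kappa(k_a)=2^{ad}$. Thus $k_a=4^a$ for $d=1$ and $k_a=2^{4^a-1}$ for $d=2$. Put
$$\delta_a=r_{k_a}-r_{k_{a+1}},\qquad W=\sum_a2^{ad}\delta_a^2 .$$
If $\delta_a>0$, then $k_a<m$. Also $\sum_a\delta_a=r_1\le1$. Hence $0<W\le\kappa(m)\le n$.

For each $a$ with $\delta_a>0$, take the $k_a$-dictionary $\varphi^a$ and the coefficients $v^a$ of Proposition A.3(i). Consider
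$$f_i=\frac12+\sum_a\frac{\delta_a}2\sum_c\zeta_{a,c}\,\varphi^a_{c,i},\qquad|\zeta_{a,c}|\le1 .$$
Then $0\le f_i\le1$. Changing the counts beyond distance $k$ changes $f_i$ by at most $\sum_{a:k_a>k}\delta_a\le r_k$. So every such model, with $\tau_i\equiv\tau$ and standard normal errors, belongs to $\mathcal M(r)$.

Let $\omega_a=2^{ad}\delta_a^2/W$. Apply Lemma A.2 to the vectors $\delta_a\varphi_c^a/2$, with coefficients $2\omega_av_c^a/\delta_a$. The weights $\omega_a$ sum to one, so the first term of $I$ vanishes. Moreover,
$$\mathbb EI\le\pi^2+C\sum_a\frac{\omega_a^2\,n}{\delta_a^2\,2^{ad}}=\pi^2+\frac{Cn}W\le\frac{C'n}W .$$
Therefore $\mathcal R(\mathcal M(r))\ge cW/n$.

It remains to compare $W$ with $V(r)$. We have
$$2^{ad/2}r_{k_a}=\sum_{b\ge a}2^{-(b-a)d/2}\,2^{bd/2}\delta_b .$$
The monotonicity of $r$ and Young's convolution inequality give
$$V(r)-1\le(2^d-1)\sum_a2^{ad}r_{k_a}^2\le CW .$$
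Together with (10), this completes the proof. $\square$

**Proof of Theorem 4.6.** By (10), it suffices to consider $d\le2$ and an integer $k$ with $n^\alpha\le k<m$ and $r_k>0$. Take the common dictionary of Proposition A.3(ii), and set
$$f_i=\frac12+\frac{r_k}2\sum_c\zeta_c\varphi_{c,i}.$$
This function depends only on the first $k$ counts and varies by at most $r_k$. The model therefore lies in $\mathcal M_0(r)$.

Apply Lemma A.2 to the vectors $r_k\varphi_c/2$, with coefficients $2v_c/r_k$. Since $r_k\le1$ and $\kappa(k)\le n$,
$$\mathbb EI\le\frac{C_\alpha n}{r_k^2\,\kappa(k)}.$$
This proves the lower bound. For the no-decay statement, take $k=m-1$, note that $\kappa(m-1)\ge\kappa(m)/2$, and use the upper bound of Theorem 4.5. $\square$
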